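\documentclass[a4paper]{amsart}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\uarg}{\,\cdot\,}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[A particle threshold for backward sampling]{A sharp particle threshold for
the conditional backward sampling particle filter in a linear-Gaussian model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under strong mixing, the conditional backward sampling particle filter (CBPF)
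mixes in $O(\log T)$ iterations with a number of particles $N$ independent of the
time horizon $T$. Karjalainen, Lee, Singh and Vihola, who proved this, asked
whether it extends to bounded potentials on non-compact spaces. We show that it
fails, for the worst initial path, in a model from their own experiments: a
stationary scalar Gaussian autoregression with coefficient $\rho\in(0,1)$,
bootstrap proposals, and Gaussian observations all equal to zero. For this model
we find the critical exponent $\alpha\in[0,1)$ of the number of particles. If
$\nu<\alpha$ and $N$ lies between a constant and $T^\nu$, the mixing time is at
least a power of $T$. If $\nu>\alpha$ and $N\ge T^\nu$, it is bounded for large
$N$. The exponent is positive exactly when the ratio of the state noise variance
to the observation noise variance is below $\rho(1-\rho)$. When this ratio is
small enough, the total cost is at least $T^{2-\epsilon}$ for every sufficiently
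large $N$, which nearly matches the $O(T^2)$ cost available without backward
sampling.
\end{abstract}

\maketitle

\section{Introduction}

The conditional particle filter (CPF) of \citet{adh} is a Markov transition on
paths which leaves the smoothing distribution of a hidden Markov model invariant.
One iteration with $N$ particles over a time horizon $T$ costs $O(NT)$. For
stable models, $N$ of order $T$ gives a bounded mixing time \citep{alv,ldm}, at a
total cost $O(T^2)$. Adding backward sampling \citep{whiteley-bs}, or equivalently
ancestor sampling \citep{ljs}, gives the conditional backward sampling particle
filter (CBPF), which often works well with few particles.

The theory of this improvement assumes strong mixing, meaning that the transition
densities and potentials are bounded above and away from zero. Under this
condition and for large fixed $N$, \citet{lsv} bounded the mixing time by $O(T)$.
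\citet{klsv} improved the bound to $O(\log T)$, uniformly in the initial path, and
showed that this order is optimal. They also observed similar behaviour in
simulations of a linear-Gaussian model, which is not strongly mixing. In their
Section 6 they ask whether logarithmic scaling holds on $\mathbb{R}^d$ when the
potentials are only bounded above, and propose a multiplicative drift condition
\citep{whiteley-stab} as a possible hypothesis.

We show that their theorem has no such extension. The counterexample is the
linear-Gaussian model of their Section 5.2, in which all observations are zero.
This model is time-homogeneous, has bounded potentials and satisfies the drift
condition. Our main result (Theorem~\ref{thm:main}) identifies the exponent
$\alpha$ such that $T^{\alpha+o(1)}$ particles separate polynomial from bounded
worst-case mixing time. The lower bound holds for $N$ above a constant. There is
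a phase transition: $\alpha>0$ if and only if
$\sigma_X^2/\sigma_Y^2<\rho(1-\rho)$, where $\rho$ is the autoregressive
coefficient and $\sigma_X^2$, $\sigma_Y^2$ are the state and observation noise
variances. One of the three parameter choices of \citet{klsv} has
$\alpha\approx0.68$. Theorem~\ref{thm:cost} shows that the worst-case cost is
nearly quadratic in $T$ when $\sigma_X^2/\sigma_Y^2$ is small enough.

The slow initial path has height only $O(\sqrt{\log T})$. The backward pass is
drawn onto it and then cannot leave it, so the path is renewed only gradually,
from its right end. Weakly informative observations make this effect stronger.

Section~\ref{sec:cbpf} states the results. Sections~\ref{sec:lower}
and~\ref{sec:upper} derive the lower and upper bounds from estimates proved in
the appendices, and Section~\ref{sec:discussion} lists what remains open.

\section{Conditional backward sampling particle filter}
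\label{sec:cbpf}

Fix $\rho\in(0,1)$ and $g=\sigma_X^2/\sigma_Y^2>0$, and rescale the state so that
$\sigma_X=1$. Let $M_1$ be the $N(0,(1-\rho^2)^{-1})$ density, and put
\[
 M(x,y)=\frac{e^{-(y-\rho x)^2/2}}{\sqrt{2\pi}},\qquad G(x)=e^{-gx^2/2},\qquad
 Q(x,y)=G(x)M(x,y).
\]
The target is
$\pi(x_{1:T})\propto M_1(x_1)G(x_T)\prod_{t=2}^TQ(x_{t-1},x_t)$.
For small $c>0$, the function $V(x)=1+cx^2$ satisfies
$Q(e^V)(x)\le Ce^{c\rho^2x^2/(1-2c)}$ and $M_1(e^V)<\infty$. Also, $Q$ is bounded
above and away from zero on compact sets. Hence (H1)--(H4) of
\citet{whiteley-stab} hold.

Given a reference path $x=x_{1:T}$, the CBPF sets $X_t^0=x_t$ and draws
$X_t^{1:N}$ independently from $\zeta_t$, for $t=1,\ldots,T$ in turn, where
\[
 \zeta_1=M_1,\qquad \zeta_{t+1}=\frac1{W_t}\sum_{j=0}^NQ(X_t^j,\uarg),\qquad
 W_t=\sum_{j=0}^NG(X_t^j).
\]
Define probabilities on $\{0{:}N\}$ by $\B_T(j)\propto G(X_T^j)$ and
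$\B_t(j\mid y)\propto Q(X_t^j,y)$ for $t<T$. The backward pass draws
$J_T\sim\B_T$ and $J_t\sim\B_t(\uarg\mid X_{t+1}^{J_{t+1}})$, and outputs
$Z_t=X_t^{J_t}$. We write $\bS_0,\bS_1,\ldots$ for the iterates, and
\[
 \tmix(T,N)=\min\Big\{k:\sup_{\bS_0}\|\mathrm{Law}(\bS_k)-\pi\|_{\rm TV}\le\tfrac14\Big\}.
\]

Let $u=\rho^2+g$, let $a$ be the positive root of $a^2+(1-u)a=g$, and set
\[
 p=\frac ga=1-u+a,\qquad b=p-\frac gu,\qquad
 \alpha=\max\Big\{0,\frac{b-a}{b+a}\Big\}.
\]
Here $g<a<u$, so $b>0$ and $1-\rho^2<p<1$. Since $b-a=(\rho^2-u^2)/u$,
\[
 \alpha>0\quad\Longleftrightarrow\quad g<\rho(1-\rho).
\]

\begin{theorem}\label{thm:main}
Let $\nu>0$.
\begin{enumerate}[(i)]
\item If $\nu<\alpha$, there exist $\delta>0$ and $N_0,T_0<\infty$ such that
\[
 \tmix(T,N)>T^\delta\qquad\text{for all }T\ge T_0\text{ and }N_0\le N\le T^\nu.
\]
\item If $\nu>\alpha$, there exist $k_0,C<\infty$ such that
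\[
 \sup_{\bS_0}\|\mathrm{Law}(\bS_{k_0})-\pi\|_{\rm TV}\le C/N
 \qquad\text{for all }T\ge1\text{ and }N\ge T^\nu.
\]
\end{enumerate}
The constants depend only on $\rho$, $g$ and $\nu$.
\end{theorem}

The parameters $(\rho,\sigma_X,\sigma_Y)$ used by \citet{klsv} are $(0.9,1,1)$,
$(0.99,0.105,1)$ and $(0.99,0.105,10)$. The first two have $\alpha=0$. The third
has $a\approx0.00453$, $b\approx0.0242$ and $\alpha\approx0.68$.

Informally, the exponent arises as follows. Suppose that the reference stays at
height about $m$. A backward pass which is off the reference is \emph{captured}
by it at rate about $e^{-am^2/2}/N$ per time step. A pass which is on the
reference is \emph{released} at a rate which a suitable shape of the path makes
as small as $Ne^{-bm^2/2}$. The reference is a trap if capture is much more
frequent than release and happens many times in $T$ steps. Such an $m$ exists
when $N\ll T^\alpha$.

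Our value of $\delta$ is small. For weak observations there is a much stronger
bound. Let
\[
 q=g+(1-\rho)^2,\qquad b_*=\min\Big\{\frac{2\rho q}{1+u},\,p-q\Big\}.
\]

\begin{theorem}\label{thm:cost}
Suppose that $b_*>a$, and let $\beta=(b_*-a)/(b_*+a)$. For every $\epsilon>0$
there exist $N_0,T_0<\infty$ such that
\[
 N\,\tmix(T,N)\ge T^{\beta-\epsilon}\qquad\text{for all }T\ge T_0\text{ and }N\ge N_0.
\]
For fixed $\rho$ and $g\to0$, the hypothesis eventually holds and $\beta\to1$.
\end{theorem}

\begin{corollary}\label{cor:cost}
Call $NT\,\tmix(T,N)$ the cost, and let $\epsilon>0$. A suitable choice of $N$
gives cost $O(T^{1+\alpha+\epsilon})$. For all sufficiently large $T$ and $N$,
the cost is at least $T^{1+\delta}$ for some $\delta>0$ if $g<\rho(1-\rho)$, and
at least $T^{2-\epsilon}$ if $g$ is small enough in terms of $\rho$ and $\epsilon$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main}(ii) with $N=\lceil T^{\alpha+\epsilon}\rceil$,
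Theorem~\ref{thm:main}(i) with $\nu=\alpha/2$, and Theorem~\ref{thm:cost}.
For $N>T^{\alpha/2}$, the second claim follows from $\tmix\ge1$.
\end{proof}

We end the section with a comparison to earlier bounds. Condition (A1) of
\citet{alv} holds here by Lemma~\ref{lem:gauss}. Their minorisation therefore
gives the CPF a bounded mixing time with $N$ of order $T$, and it transfers to
the CBPF \citep[Appendix D]{klsv}. Theorem~\ref{thm:main}(ii) lowers the exponent
of $N$ from $1$ to any $\nu>\alpha$, and part (i) shows that it cannot be lowered
further. The negative results for the CBPF that we know of are the logarithmic
bound of \citet[Proposition 3]{klsv} and the degeneracy in growing state
dimension proved by \citet{finke-thiery}. For the CPF, \citet{alv} show that
unbounded potentials rule out uniform ergodicity. We know of no earlier
polynomial lower bound in $T$ for the CBPF in a fixed model with bounded
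potentials and bounded transition densities.

\section{Persistence of a trapped reference}
\label{sec:lower}

Intervals of times are sets of integers, and may be empty. The constants
$c,C\in(0,\infty)$ may change from line to line. They depend on the model and on
the fixed parameters of a proof, but not on $T$, $N$ or the reference.

We call a particle $(t,j)$ \emph{free} if $j\ge1$. It is convenient to give every
particle a parent, as in \citet[proof of Proposition 9]{chopin-singh} and
\citet{ljs}; see also \citet[Lemma 3]{corenflos}. Given all the positions, draw
$J_T\sim\B_T$ and
\[
 A_{t+1}^i\sim\B_t(\uarg\mid X_{t+1}^i),\qquad i\in\{0{:}N\},\quad t<T,
\]
independently, and set $J_t=A_{t+1}^{J_{t+1}}$. This does not change the law of
the output. Let $\F_t$ be generated by the positions and parents up to time $t$.
Given $\F_t$, the pairs $(A_{t+1}^i,X_{t+1}^i)$, $i\ge1$, are independent with
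density $(j,y)\mapsto Q(X_t^j,y)/W_t$, and $A_{t+1}^0$ is independent of them.

Let $\sigma(s)=\max\{t\le s:J_t=0\}$, with $\max\emptyset=0$. The first lemma
says that capture is quick.

\begin{lemma}\label{lem:capture}
Let $\epsilon>0$ and $C_1<\infty$. There exist $N_0,T_0$ such that for
$T\ge T_0$, $N_0\le N\le T$, $m^2\le C_1\log T$, $s\le T$ and any reference,
\[
 \E\,\#\{t\in(\sigma(s),s]:x_t=m\}\le T^\epsilon Ne^{am^2/2}.
\]
\end{lemma}

Release is harder to control over many iterations, because short pieces of the
reference do get replaced, and the new pieces may be easier to leave. We use a
Lyapunov function which allows for this. Let $p_0=0$,
$p_{n+1}=(p_n+g)/(p_n+u)$ and $\psi_n(y)=e^{-p_ny^2/2}$. Then $p_n\uparrow p$ by
Lemma~\ref{lem:gauss}. Given an integer $L\ge2$, $\theta\in(0,1)$ and an interval
$I=[l,s]$, define
\[
 U_t(x)=\frac{\psi_L(x_t)}{Q(x_{t-1},x_t)},\qquad
 \Phi_I(x)=\sum_{t\in I}U_t(x)^\theta,\qquad I'=[l+L,\sigma(s)].
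\]

\begin{lemma}\label{lem:release}
Let $L\ge2$, $\theta\in(0,1)$ and $\epsilon>0$. There exist $N_0,T_0$ such that
the following hold for $T\ge T_0$, $N_0\le N\le T$ and $I\subset[2,T]$.
\begin{enumerate}[(i)]
\item If $\Phi=\Phi_I(x)\le1$, there is an event $\mathcal S$ with
$\P(\mathcal S^c)\le T^{-4}+T^\epsilon N\Phi$ and
\[
 \E[\Phi_{I'}(Z);\mathcal S]\le\Phi\big(1+T^\epsilon\Phi^{a(1-\theta)}\big),\qquad
 \E[\#\{t\in I':J_t\ne0\};\mathcal S]\le T^{1+\epsilon}\Phi^a.
\]
\item If $x_t=m$ for all $t\in I$, and $b_L=\min\{2\rho q/(1+u),\,p_L-q\}$, then
\[
 \P(J_t\ne0\text{ for some }t\in I')\le T^{-4}+T^{1+\epsilon}Ne^{-b_Lm^2/2}.
\]
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\epsilon=(\alpha-\nu)/4$ and $m=\sqrt{4\log T/(a+b)}$, so that
\[
 e^{am^2/2}=T^{1-\alpha},\qquad e^{-bm^2/2}=T^{-1-\alpha}.
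\]
Let $\bS_0$ equal $m$ at even times and $\rho m/u$ at odd times. Note that
$\rho/u>1$. We have the identity
\[
 py^2-gx^2-(y-\rho x)^2=ay^2+\big[2\rho xy-u(x^2+y^2)\big].
\]
If $\{x,y\}=\{m,\rho m/u\}$, the bracket equals $(b-a)m^2$, so the expression is
at least $bm^2$. Consequently
\[
 U_t(\bS_0)\le\sqrt{2\pi}\,T^{-1-\alpha}e^{(p-p_L)\rho^2m^2/(2u^2)}.
\]
Let $I_0=[2,T]$. We may fix $L$ large and $\theta$ close to one so that
$\Phi_{I_0}(\bS_0)\le T^{-\alpha+\epsilon}$ for large $T$. Put
\[
 \delta=\min\{\epsilon/2,\ a(1-\theta)(\alpha-2\epsilon)/3\},\qquad k=\lfloor T^\delta\rfloor.
\]

Let $I_i=I_{i-1}'$ be the interval produced by iteration $i$, and let
$\Phi_i=\Phi_{I_i}(\bS_i)$. Call iteration $i$ \emph{regular} if
$\Phi_{i-1}\le T^{-\alpha+2\epsilon}$ and the event $\mathcal S$ of
Lemma~\ref{lem:release}(i), applied with $\delta$ in place of $\epsilon$, occurs.
Let $\mathcal R_i$ be the event that the first $i$ iterations are regular. The
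lemma gives
\[
 \E[\Phi_i;\mathcal R_i]\le(1+T^{-2\delta})\E[\Phi_{i-1};\mathcal R_{i-1}]
 \le2T^{-\alpha+\epsilon},\qquad i\le k.
\]
By Markov's inequality and the bound on $\P(\mathcal S^c)$,
\[
 \P(\mathcal R_k^c)\le k\big(2T^{-\epsilon}+T^{-4}+T^{\delta-2\epsilon}\big)\to0.
\]

Consider the times $t\in I_i$ with $[\bS_i]_t=m$. There are $\lfloor T/2\rfloor$
of them at $i=0$. In one iteration such a time can be lost at the left end of the
interval, by replacement inside $I_i$, or at the right end. By
Lemmas~\ref{lem:release}(i) and~\ref{lem:capture}, the expected number lost in
iteration $i$ on $\mathcal R_i$ is at most
\[
 L+T^{1-2\delta}+T^{\epsilon+\nu+1-\alpha}=L+T^{1-2\delta}+T^{1-3\epsilon}.
\]
The sum over $i\le k$ is $o(T)$. So with probability tending to one, uniformly in
$N$, at least $T/4$ coordinates of $\bS_k$ equal $m$. Under $\pi$, each coordinate
is centred Gaussian with variance at most $(1-\rho^2)^{-1}$. Since $m\to\infty$,
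the $\pi$-probability that at least $T/4$ coordinates are $\ge m$ tends to zero.
Hence $\|\mathrm{Law}(\bS_k)-\pi\|_{\rm TV}\to1$, and $\tmix>k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
We may assume that $N\le T^{\beta-\epsilon}$. Let $m=\sqrt{4\log T/(a+b_*)}$, so
that $e^{am^2/2}=T^{1-\beta}$ and $e^{-b_*m^2/2}=T^{-1-\beta}$. Take
$\bS_0\equiv m$, the intervals $I_i$ as above, and
$k=\lfloor T^{\beta-\epsilon}/N\rfloor$. Fix $L$ large. By
Lemma~\ref{lem:release}(ii), $\bS_i=m$ on $I_i$ for all $i\le k$, outside an event
of probability at most $k(T^{-4}+NT^{-\beta+\epsilon/2})\to0$. As long as this
holds, Lemma~\ref{lem:capture} shows that each iteration shortens the interval by
at most $L+NT^{1-\beta+\epsilon/2}$ in expectation. The total is $o(T)$, and
$\tmix>k$ follows as before. Finally, as $g\to0$ we have $a\to0$,
$q\to(1-\rho)^2$ and $p-q\to2\rho(1-\rho)$, so $b_*$ has a positive limit.
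\end{proof}

\section{Coupling above the threshold}
\label{sec:upper}

Fix $\nu>\alpha$, and suppose that $N$ is large and $T\le N^{1/\nu}$. A state is
\emph{low} if its absolute value is at most
\[
 R=\sqrt{2\epsilon\log N},
\]
and \emph{high} otherwise. The constant $\epsilon>0$ is fixed in
Appendix~\ref{app:burnin}. We first show that traps disappear in a bounded number
of iterations. This is the only place where $\nu>\alpha$ is needed.

\begin{proposition}\label{prop:burnin}
There exist integers $k_1,\ell$ such that for any $\bS_0$ and $k\ge k_1$, the
probability that $\bS_k$ has $\ell$ consecutive high states is at most $C/N$.
\end{proposition}

Next, run two CBPFs with references $x$ and $\tilde x$ as follows. The pairs
$(X_t^i,\tilde X_t^i)$, $i\ge1$, are drawn independently from a maximal coupling
of $\zeta_t$ and $\tilde\zeta_t$. Each pair $(J_t,\tilde J_t)$ is drawn from a
maximal coupling of the two backward laws. This is the independent maximal
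coupling of \citet[Section 4.2]{klsv}, whose forward pass goes back to
\citet{jasra-yu}. Following \citet{klsv}, we contract the number
$d_H(x,\tilde x)$ of times at which the paths differ.

\begin{proposition}\label{prop:contraction}
Let $\ell$ be as above. There exists $\delta>0$ such that for any $x,\tilde x$
there is an event $\mathcal H$ with
\begin{align*}
 \E[d_H(Z,\tilde Z);\mathcal H]&\le N^{-\delta}d_H(x,\tilde x),\\
 \P(\mathcal H^c)&\le C/N+\P(Z\text{ or }\tilde Z\text{ has $\ell$ consecutive high states}).
\end{align*}
\end{proposition}

The propositions are proved in Appendices~\ref{app:burnin}
and~\ref{app:contraction}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Bounded $N$ can be absorbed in $C$. Iterate the coupling from $\bS_0$ and
$\tilde\bS_0\sim\pi$, and let $\mathcal H_k$ be the event $\mathcal H$ of
iteration $k$. Then $\P(\mathcal H_k^c)\le C/N$ for $k\ge k_1$. With
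$k_0=k_1+k_2$,
\[
 \P(\bS_{k_0}\ne\tilde\bS_{k_0})\le TN^{-\delta k_2}+\sum_{k=k_1+1}^{k_0}\P(\mathcal H_k^c).
\]
This is at most $C/N$ for $k_2=\lceil(1+1/\nu)/\delta\rceil$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Bounded potentials and a multiplicative drift do not give a logarithmic mixing
time that is uniform in the initial path, however large the fixed number of
particles is. A general extension of the theorem of \citet{klsv} must restrict
the initial path, let $N$ grow polynomially, or exclude weakly informative
Gaussian observations. Their experiments start from a particle filter, so our
results do not conflict with them.

Several questions remain. We have not determined the exponent of $\tmix$ for
fixed $N$, and the lower bounds do not cover $N<N_0$. For $g\ge\rho(1-\rho)$ we
have shown that any positive power of $T$ particles is enough, but not that a
fixed number is. We also make no claim about the spectral gap, or about non-zero
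observations.

\appendix

\section{Properties of the forward process}
\label{app:forward}

Let $h(x)=e^{-ax^2/2}$, $\lambda=(1+a)^{-1/2}$ and $\bar Q=Q/\lambda$. We write
$\varphi(\uarg;m,V)$ for the $N(m,V)$ density, and $Q^*(y)=\sup_xQ(x,y)$.

\begin{lemma}\label{lem:gauss}
For $n\ge1$:
\begin{enumerate}[(i)]
\item $Q^n(x,y)=c_ne^{-a_nx^2/2}\varphi(y;\kappa_nx,V_n)$, where
$g\le a_n\uparrow a$, $1\le V_n\uparrow1/p$ and $0<\kappa_n\le\rho^n$.
\item $\sup_xQ^n(x,\uarg)\propto\psi_n$, $\psi_nQ\propto\psi_{n+1}$ and
$p_n\uparrow p$. In particular, $Q^*(y)\propto e^{-gy^2/(2u)}$.
\item $\bar Qh=h$, and $\|D\bar Q^n\|_1\le C\rho^n\|D\|_1$ for every integrable
$D$ with $D(h)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gaussian integration gives $\bar Qh=h$ and the form in (i), with $a_0=V_0=0$,
$c_0=\kappa_0=1$ and
\[
 a_{n+1}=g+\frac{\rho^2a_n}{1+a_n},\quad c_{n+1}=\frac{c_n}{\sqrt{1+a_n}},\quad
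 V_{n+1}=1+\frac{\rho^2V_n}{1+gV_n},\quad \kappa_{n+1}=\frac{\rho\kappa_n}{1+gV_n}.
\]
The maps defining $a_n$ and $V_n$ are increasing $\rho^2$-contractions with fixed
points $a$ and $1/p$. The recursion for $p_n$ is that for $1/V_n$, started from
zero. The supremum and the integral of $Q^n(x,y)$ over $x$ are proportional,
which gives (ii). Finally, $a_n$, $V_n$ and $c_n\lambda^{-n}$ converge with error
$O(\rho^{2n})$. If $c_\infty$ is the last limit, then
\[
 \|\bar Q^n(x,\uarg)-c_\infty h(x)\varphi(\uarg;0,1/p)\|_1
 \le C\rho^n(1+x^2)e^{-gx^2/2}\le C\rho^n.
\]
Integrating against $D$ proves (iii).
\end{proof}

The total weight is rarely small, whatever the reference.

\begin{lemma}\label{lem:weights}
For all $N$, $T$ and $r>0$,
$\P(\min_tW_t<Ne^{-C(1+r)})\le Te^{-Nr}$.
\end{lemma}

\begin{proof}
Let $\phi(x)=gx^2/2$, $\omega_t=\log((N+1)/W_t)\ge0$ and $\omega_0=0$. For
$t\ge2$, a free particle is $X=\rho Y+\xi$, where $Y$ is the position of its
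parent and $\xi$ is an independent standard normal. We have
$\E[e^{\phi(Y)}\mid\F_{t-1}]=e^{\omega_{t-1}}$, and
$\phi(X)\le\rho\phi(Y)+\phi(\xi)/(1-\rho)$ by convexity. With
$\vartheta=\min\{1,(1-\rho)/(2g)\}$, Jensen's inequality gives
\[
 \E[e^{\vartheta\phi(X)}\mid\F_{t-1}]\le\sqrt2\,e^{\vartheta\rho\omega_{t-1}}.
\]
This also holds for $t=1$. By Jensen's inequality again,
$\omega_t\le\log2+N^{-1}\sum_{i\ge1}\phi(X_t^i)$. Chernoff's bound now shows that
$\omega_t\le\rho\omega_{t-1}+\log2+(1+r)/\vartheta$ outside an event of
probability $e^{-Nr}$. Take a union bound over $t$ and iterate.
\end{proof}

For $\Lambda\ge1$, let $\W=\{W_t\ge N/\Lambda\text{ for all }t\}$. Taking
$r=5\log T/N$ in the lemma shows that for any $\epsilon_1>0$,
\begin{equation}\label{eq:W}
 \P(\W^c)\le T^{-4}\qquad\text{when }\Lambda=T^{\epsilon_1}\text{ and $T,N$ are large enough.}
\end{equation}

A \emph{free line} of length $n$ from $(t,j)$ is a sequence of free particles at
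times $t+1,\ldots,t+n$, in which the first is a child of $(t,j)$ and each of the
others is a child of its predecessor. When $W_t\ge N/\Lambda$, the free children
of a particle at $z$ have conditional intensity
$NQ(z,\uarg)/W_t\le\Lambda Q(z,\uarg)$. Successive conditioning gives a version of
the many-to-one formula for branching processes: for $F\ge0$ and $z_0=X_t^j$,
\begin{equation}\label{eq:mto}
 \E\Big[1_\W\sum F(\text{positions on the line})\Bigm|\F_t\Big]
 \le\Lambda^n\int F(z_{1:n})\prod_{i=1}^nQ(z_{i-1},z_i)\,\ud z_{1:n},
\end{equation}
where the sum is over these lines. In the same way, for distinct
$t_1,\ldots,t_n$,
\begin{equation}\label{eq:children}
 \P(\W,\text{ each }(t_i,0)\text{ has a free child})\le\prod_{i=1}^n\Lambda G(x_{t_i}).
\end{equation}
Given $R>0$ and an integer $K$, let $\NN$ be the event that any $K+1$ free
particles, each a child of the previous one, include one in $[-R,R]$. Summing
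\eqref{eq:mto} over the first particle gives
\begin{equation}\label{eq:N}
 \P(\W\setminus\NN)\le NT(\Lambda G(R))^K.
\end{equation}

\section{Capture and release}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:capture}}

Let $\epsilon_1=\epsilon/4$, and let $t_1>t_2>\cdots$ be the times $t\le s$ with
$x_t=m$. The count in the lemma is at least $n$ exactly when $\sigma(s)<t_n$. It
is therefore enough to show that
\begin{equation}\label{eq:capture}
 \P(\sigma(s)<t_n)\le CT^{3\epsilon_1}Ne^{am^2/2}/n,
\end{equation}
and then to sum over $n\le T$. We may assume that
$n\ge T^{3\epsilon_1}e^{am^2/2}$.

Take $R^2=2\epsilon_1\log T$, $K=\lceil12/(g\epsilon_1)\rceil$ and
$\Lambda=T^{g\epsilon_1/2}$. Then $\P(\NN^c)\le2T^{-4}$ by \eqref{eq:W} and
\eqref{eq:N}. Choose $L$ with $\kappa_L^2C_1\le2\epsilon_1$, and let $H=L+K+1$.

A \emph{probe} from time $t$ starts at $(t,0)$ and moves to the free child of
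smallest index, $L+K$ times. It \emph{succeeds} if all these children exist and
its positions at times $t+L,\ldots,t+L+K$ lie in $[-1,1]$. Since $W_v\le N+1$, a
particle at $z$ has a free child with conditional probability at least
$1-e^{-G(z)/2}\ge G(z)/4$. The position of the first such child has law
$M(z,\uarg)$. By Lemma~\ref{lem:gauss}(i), a probe from a time with $x_t=m$
therefore succeeds, given $\F_t$, with probability at least
\[
 c\int_{-1}^1Q^L(m,y)\,\ud y\ge cT^{-\epsilon_1}e^{-am^2/2}=:\varpi.
\]
Start probes from $t_{iH+1}$ for $1\le i\le n'=\lfloor(n-1)/H\rfloor$. These times
are at least $H$ apart and lie in $[t_n,s-H]$. The number of successes dominates
a binomial variable with mean $n'\varpi\ge cT^{2\epsilon_1}$. So it is at least
$n'\varpi/2$ outside an event of probability $T^{-4}$.

We finish with a switching argument. Condition on all the positions, and let
$\omega$ denote the configuration of the parents and $J_T$. Let $\Omega$ be the
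set of $\omega$ for which $\sigma(s)<t_n$, $\NN$ holds, and at least $n'\varpi/2$
probes succeed. Take $\omega\in\Omega$ and a successful probe from $t$. The output
is free on $[t,t+H]$, so there is a first $v\in[t+L,t+L+K]$ with
$|Z_{v+1}|\le R$. Let $(v,j)$ be the particle of the probe at time $v$. Define
$\omega'$ by changing the parent of $(v+1,J_{v+1})$ to $j$. The parents are
conditionally independent and $Q\le1$, so the ratio of the conditional
probabilities of $\omega'$ and $\omega$ is
\[
 \frac{Q(X_v^j,Z_{v+1})}{Q(Z_v,Z_{v+1})}\ge ce^{-(R+1)^2/2}\ge cT^{-2\epsilon_1}.
\]
Under $\omega'$ the output follows the probe back to $(t,0)$, so $\sigma(s)=t$.
Thus $\omega'$ determines $t$. The pair $(\omega,t)$ is then recovered by choosing
$v$ and the old parent, in at most $(K+1)N$ ways. Summing over the pairs
$(\omega,t)$ gives
\[
 \P(\Omega)\cdot\frac{n'\varpi}2\cdot cT^{-2\epsilon_1}\le(K+1)N.
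\]
Adding the exceptional probability $3T^{-4}$ proves \eqref{eq:capture}.\qed

\subsection{Proof of Lemma~\ref{lem:release}}

Use \eqref{eq:W} with $\Lambda=T^{\epsilon/(2L)}$, so that
$C\Lambda^L\le T^\epsilon$ for large $T$. For $w\in[l+L,s]$, trace the ancestors
of $(w,0)$. Let $\mathcal E_w$ be the event that those at times $w-L,\ldots,w-1$
are all free. For $2\le w-v\le L$, let $\mathcal D_{v,w}$ be the event that those
at times $v+1,\ldots,w-1$ are free and the one at time $v$ is $(v,0)$.

Given the positions and the other parents, $(w,0)$ chooses a given particle at
$z$ as its parent with probability at most $Q(z,x_w)/Q(x_{w-1},x_w)$. By
\eqref{eq:mto} and Lemma~\ref{lem:gauss}(ii),
\begin{equation}\label{eq:escape}
 \P(\W\cap\mathcal E_w)\le N\Lambda^L\,\frac{\sup_zQ^L(z,x_w)}{Q(x_{w-1},x_w)}
 \le C\Lambda^LN\,U_w(x).
\end{equation}
Similarly, on $\W\cap\mathcal D_{v,w}$ the positions $z_{v+1:w-1}$ of the
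ancestors have a sub-probability density bounded by
\begin{equation}\label{eq:detour}
 \frac{\Lambda^L}{Q(x_{w-1},x_w)}\prod_{t=v+1}^wQ(z_{t-1},z_t),
 \qquad z_v=x_v,\quad z_w=x_w.
\end{equation}

(i) For $t\in I$ we have $U_t(x)\le1$, so $U_t(x)\le U_t(x)^\theta\le\Phi$. Also
$U_t(x)\ge e^{-px_t^2/2}=G(x_t)^{1/a}$. Hence $G(x_t)\le\Phi^a$ on $I$. Let
$\mathcal S=\W\setminus\bigcup_w\mathcal E_w$. The bound on $\P(\mathcal S^c)$
follows from \eqref{eq:escape}.

On $\mathcal S$, let $t\in I'$. Either $J_{t-1}=J_t=0$, in which case
$U_t(Z)=U_t(x)$, or there are $v<t\le w$ in $I$ such that $\mathcal D_{v,w}$
occurs and $Z_{v:w}=z_{v:w}$. By \eqref{eq:children},
$\P(\W\cap\mathcal D_{v,w})\le\Lambda\Phi^a$. There are at most $L^2$ pairs
$(v,t)$ for each $w$, which proves the last bound in (i).

Multiplying \eqref{eq:detour} by $U_t(z)$ cancels the factor $Q(z_{t-1},z_t)$, so
\[
 \E[U_t(z);\W\cap\mathcal D_{v,w}]
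 \le\Lambda^L\,(Q^{t-1-v}1)(x_v)\,\frac{(\psi_LQ^{w-t})(x_w)}{Q(x_{w-1},x_w)}
 \le C\Lambda^LU_w(x).
\]
H\"older's inequality then gives
\[
 \E[U_t(z)^\theta;\W\cap\mathcal D_{v,w}]\le C\Lambda^L\,U_w(x)^\theta\,\Phi^{a(1-\theta)}.
\]
Summing over $v$, $t$ and $w$ proves the remaining bound.

(ii) If $A_w^0=0$ for all $w\in[l+L,s]$, then $J_t=0$ on $I'$. By
\eqref{eq:escape} and \eqref{eq:detour},
\[
 \P(\W,A_w^0\ne0)\le\frac{C\Lambda^L}{Q(m,m)}\Big(N\psi_L(m)+\sum_{n=2}^LQ^n(m,m)\Big).
\]
The sub-Markov kernel $Q$ is symmetric with respect to the weight $M_1/G$, and so
is a contraction on $L^2(M_1/G)$. With $f=Q(\uarg,m)$, it follows that
\[
 Q^n(m,m)=\frac{G(m)}{M_1(m)}\langle f,Q^{n-2}f\rangle
 \le\frac{G(m)}{M_1(m)}\langle f,f\rangle=Q^2(m,m),\qquad n\ge2.
\]
Direct calculation gives $Q(m,m)\propto e^{-qm^2/2}$ and
$Q^2(m,m)/Q(m,m)\propto e^{-\rho qm^2/(1+u)}$. A union bound over $w$ completes
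the proof.\qed

\section{Removal of high states}
\label{app:burnin}

We work in the setting of Section~\ref{sec:upper}, and $\delta>0$ now denotes a
constant which may decrease from line to line. Fix $\epsilon\in(0,1/10)$ small and
$L$ large, so that $1/V_L<p+\epsilon$ and
\begin{equation}\label{eq:gamma}
 \frac{1-\gamma}\nu+2\epsilon<1+\gamma,\qquad\text{where}\quad
 \gamma=\min\Big\{1,\frac{a_L}{b+\epsilon}\Big\}.
\end{equation}
This is possible because $(1-\gamma)/(1+\gamma)\to\alpha<\nu$ as $\epsilon\to0$
and $L\to\infty$. Let $K=\lceil(2+1/\nu)/(g\epsilon)\rceil$ and $H=L+K+1$. Note
that $G(R)=N^{-g\epsilon}$.

\subsection{Accuracy of the particle system}

The ideal predictor $\eta_t\propto M_1Q^{t-1}$ is centred Gaussian, with precision
in $[1-\rho^2,p]$. Let
\[
 \mu_t=\frac1N\sum_{j=0}^N\delta_{X_t^j},\qquad\chi_t=\mu_t-\zeta_t,
\]
and let $|\chi|_*$ be the supremum of $|\chi(I)|$ over real intervals $I$. If
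$f\ge0$ is unimodal, integration over its level sets gives
$|\chi(f)|\le\|f\|_\infty|\chi|_*$. This applies to $h$, $G$ and $Q(\uarg,y)$, and
to their restrictions to intervals.

Let $\C_t=\{|\chi_v|_*\le N^{-1/3}\text{ for all }v\le t\}$ and $\C=\C_T$. The
Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} states that the empirical
distribution function of $N$ independent draws is uniformly within $r$ of the
true one, outside an event of probability $2e^{-2Nr^2}$. Hence
\begin{equation}\label{eq:dkw}
 \P(\C_{t-1}\setminus\C_t\mid\F_{t-1})\le e^{-N^{1/4}}.
\end{equation}

Write $\bar\zeta_t=\zeta_t/\zeta_t(h)$ and $\bar\eta_t=\eta_t/\eta_t(h)$. Since
$\bar Qh=h$, we have $\bar\eta_{t+1}=\bar\eta_t\bar Q$ and
$\bar\zeta_{t+1}=\mu_t\bar Q/\mu_t(h)$. Therefore
\begin{equation}\label{eq:recursion}
 \bar\zeta_{t+1}=\bar\zeta_t\bar Q+E_t,\qquad
 E_t=\frac{\chi_t\bar Q-\chi_t(h)\bar\zeta_t\bar Q}{\mu_t(h)},\qquad E_t(h)=0.
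\end{equation}

\begin{lemma}\label{lem:cloud}
On $\C_{t-1}$, $\|\zeta_t-\eta_t\|_1\le CN^{-1/3}$. On $\C_t$,
$|\mu_t-\eta_t|_*\le CN^{-1/3}$; in particular $\mu_t(h)\ge c$, $W_t\ge cN$, and
at least $cN$ free particles lie in $[-1,1]$ at time $t$.
\end{lemma}

\begin{proof}
Suppose that $\C_{t-1}$ holds and that $\|\bar\zeta_v-\bar\eta_v\|_1\le1$ for all
$v<t$. Then $\zeta_v(h)=1/\|\bar\zeta_v\|_1\ge c$, so $\mu_v(h)\ge c/2$. Since
$\|\chi_vQ\|_1\le|\chi_v|_*\int Q^*$, we get $\|E_v\|_1\le CN^{-1/3}$. By
\eqref{eq:recursion} and Lemma~\ref{lem:gauss}(iii),
\[
 \|\bar\zeta_t-\bar\eta_t\|_1\le\sum_{v<t}\|E_v\bar Q^{t-1-v}\|_1\le CN^{-1/3}\le1.
\]
This closes the induction. The claims follow by normalising.
\end{proof}

Thus $\C\subset\W$ for a constant $\Lambda$. By \eqref{eq:N} and \eqref{eq:dkw},
$\P((\C\cap\NN)^c)\le C/N$.

\begin{lemma}\label{lem:backward}
Suppose that $\C$ holds, $t<T$ and $y$ is low. Given the positions, let
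$J\sim\B_t(\uarg\mid y)$ and $Y=X_t^J$. Then
\begin{enumerate}[(i)]
\item $\B_t(j\mid y)\le CN^{\epsilon-1}$ for all $j$;
\item $Y$ is high with probability at most $N^{-\delta}$;
\item $\E[|Y|\wedge R]\le\rho|y|+2$.
\end{enumerate}
Parts (i) and (ii) also hold for $\B_T$.
\end{lemma}

\begin{proof}
We have $\eta_tQ(y)=\eta_t(G)\eta_{t+1}(y)\ge ce^{-y^2/2}\ge cN^{-\epsilon}$. By
Lemma~\ref{lem:cloud}, $\mu_tQ(y)\ge cN^{-\epsilon}$ too, which gives (i). The
same lemma shows that the law of $Y$ is within $CN^{\epsilon-1/3}$, in
$|\uarg|_*$, of the density proportional to $\eta_t(\uarg)Q(\uarg,y)$. This is
$N(\rho y/\tau,1/\tau)$ for some $\tau\ge1-\rho^2+u>1$. Parts (ii) and (iii)
follow. For $\B_T$, use $W_T\ge cN$ and $G(R)=N^{-g\epsilon}$.
\end{proof}

\subsection{Replacement of a high state}

\begin{lemma}\label{lem:replace}
For any reference and any $t$ such that $x_t$ is high, $\P(J_t=0)\le N^{-\delta}$.
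\end{lemma}

\begin{proof}
We find a time after $t$ at which the backward pass is forced off the reference,
and show that it is unlikely to be captured again before it reaches $t$.

\emph{Step 1: capture.} For $s\le T-H$, let $\mathcal A_s$ be the event that
$J_s=0$ and $J_{s+1},\ldots,J_{s+H}\ne0$. On $\mathcal A_s\cap\NN$ there is
$v\in[s+L,s+L+K]$ such that $Z_{v+1}$ is low and $(v,J_v)$ ends a free line from
$(s,0)$. Given the positions, $J_{v+1}$ and the parents up to time $v$, the index
$J_v$ has law $\B_v(\uarg\mid Z_{v+1})$. By Lemma~\ref{lem:backward}(i) and
\eqref{eq:mto},
\begin{equation}\label{eq:As}
 \P(\mathcal A_s\cap\C\cap\NN)\le CN^{\epsilon-1}\sum_{n=L}^{L+K}(Q^n1)(x_s)
 \le CN^{\epsilon-1}e^{-a_Lx_s^2/2}.
\end{equation}

\emph{Step 2: gates.} Let $\tau_1$ be the first time after $t$ at which the
reference is low, or $T+1$ if there is none. Let $O_w$ be the event that $(w,0)$
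has no free child. Put $A_{T+1}^0=J_T$, and let $O_T$ be the sure event. For
$v\in(t,\tau_1]$, define the \emph{gate}
\[
 \Gamma_v=\{A_v^0\ne0\}\cap\bigcap_{w=t\vee(v-H)}^{v-1}O_w.
\]
On $\Gamma_v$ the output is free at all these times $w$, whatever $J_v$ is. So
\begin{equation}\label{eq:gate}
 \Gamma_v\cap\{J_t=0\}\subset\bigcup_{t\le s<v-H}\mathcal A_s.
\end{equation}
By \eqref{eq:children} and Lemma~\ref{lem:backward}(i),
$\P(\C\setminus\Gamma_{\tau_1})\le N^{-\delta}$.

For $v\in[t+H,\tau_1)$, let $r_v=\min\{1,Ne^{-(b+\epsilon)x_v^2/2}\}$. We claim
that
\begin{equation}\label{eq:gateprob}
 \P(\Gamma_v\mid\F_{v-H})\ge cr_v-Ce^{-N^{1/4}}\qquad\text{on }\C_{v-H}.
\end{equation}
For $w\in[v-H,v-1]$, define
\[
 f_w=2^{-(v-1-w)}\frac{Q^{v-w}(\uarg,x_v)}{Q^*(x_v)}\le1,\qquad
 S_w=\sum_{j\ge1}f_w(X_w^j).
\]
Since $x_w$ is high, $\P(O_w\mid\F_w)\ge1/2$ on $\C_w$. The event $\{A_v^0\ne0\}$
is independent of $O_{v-1}$ given $\F_{v-1}$, and has conditional probability at
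least $S_{v-1}/(1+S_{v-1})\ge(1-e^{-S_{v-1}})/2$.

Now let $w<v-1$. Given $\F_w$ and $O_w$, the free particles at time $w+1$ are
independent with a density $\zeta'\ge N^{-1}\sum_{j\ge1}Q(X_w^j,\uarg)$. Using
$1-e^{-f}\ge f/2$ on $[0,1]$, we get
\[
 \E[e^{-S_{w+1}}\mid\F_w,O_w]\le e^{-N\zeta'(f_{w+1})/2}\le e^{-S_w}.
\]
Conditioning backwards in $w$ therefore gives
\[
 \P(\Gamma_v\mid\F_{v-H})\ge2^{-H-1}(1-e^{-S_{v-H}})-H\,\P(\C_{v-1}^c\mid\F_{v-H}).
\]
For $|z|\le1$, Lemma~\ref{lem:gauss}(i) gives
$Q^H(z,y)\ge ce^{-(p+\epsilon)y^2/2}$. By Lemma~\ref{lem:cloud} and $b=p-g/u$, we
have $S_{v-H}\ge cNe^{-(b+\epsilon)x_v^2/2}$ on $\C_{v-H}$. With \eqref{eq:dkw},
this proves \eqref{eq:gateprob}.

\emph{Step 3: comparison.} Let $\tau$ be the first $s<\tau_1$ with
$\sum_{v=t+H}^sr_v\ge N^\epsilon$, or $\tau_1$ if there is none. If $\tau<\tau_1$,
some residue class modulo $H$ contributes at least $N^\epsilon/H$ to this sum.
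Applying \eqref{eq:gateprob} along that class, the probability that $\C$ holds
and none of its gates occurs is at most $2e^{-cN^\epsilon}$. In both cases, some
$\Gamma_v$ with $v\le\tau$ occurs outside an event of probability $N^{-\delta}$.
By \eqref{eq:As} and \eqref{eq:gate},
\[
 \P(J_t=0)\le N^{-\delta}+CN^{\epsilon-1}\Big(H+\sum_{s=t+H}^{\tau-1}e^{-a_Lx_s^2/2}\Big),
 \qquad\sum_{s=t+H}^{\tau-1}r_s<N^\epsilon.
\]
At most $N^\epsilon$ of these $s$ have $r_s=1$. For the others,
$e^{-a_Lx_s^2/2}\le(r_s/N)^\gamma$. By H\"older's inequality they contribute at
most $T^{1-\gamma}N^{(\epsilon-1)\gamma}$ to the first sum. Hence
\[
 \P(J_t=0)\le N^{-\delta}+CN^{2\epsilon-1}+CN^{(1-\gamma)/\nu+2\epsilon-1-\gamma},
\]
and \eqref{eq:gamma} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:burnin}}

Fix an integer $n$. By \eqref{eq:children}, the probability that $\C$ holds and
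some $n$ consecutive times contain $K$ high reference particles with a free child
is at most $Tn^K(\Lambda G(R))^K\le C/N$. Exclude this event and $(\C\cap\NN)^c$.

Suppose that the output is high at $n$ consecutive times, and consider its
maximal runs of free particles within this window. Each run has length at most
$K$, by $\NN$. Each run, except possibly the first, begins with a free child of a
high reference particle in the window. So there are at most $K$ runs, and at most
$K^2$ free particles.

Define $n_0=1$ and $n_{i+1}=(K^2+1)(n_i+1)$. We have shown that, outside an event
of probability $C/N$ with $C$ depending on $i$, any $n_{i+1}$ consecutive high
output states include $n_i$ consecutive states retained from the reference.

Let $\delta$ be as in Lemma~\ref{lem:replace}, $k_1=\lceil(1+1/\nu)/\delta\rceil$
and $\ell=n_{k_1}$. Suppose that $\bS_{k_1}$ has $\ell$ consecutive high states.
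Going back through the iterations shows that, outside an event of probability
$C/N$, some high state of $\bS_0$ is retained in all $k_1$ of them. By
Lemma~\ref{lem:replace}, this has probability at most $TN^{-\delta k_1}\le1/N$.
The case $k>k_1$ follows from the Markov property.\qed

\section{Contraction for the number of unequal states}
\label{app:contraction}

Here $\F_t$ is generated by the positions in both systems up to time $t$. An index
$j$ is \emph{shared} at time $t$ if $X_t^j=\tilde X_t^j$. Let $\G_t$ be the event
that $\C_t$ and $\tilde\C_t$ hold, and that at most $N^{3/4}$ indices are unshared
at each time up to $t$. On $\G_{t-1}$, Lemma~\ref{lem:cloud} gives
$\|\zeta_t-\tilde\zeta_t\|_1\le CN^{-1/3}$. By \eqref{eq:dkw} and Hoeffding's
inequality,
\[
 \P(\G_{t-1}\setminus\G_t\mid\F_{t-1})\le3e^{-N^{1/4}}.
\]
Put $n_1=\lceil\log^2N\rceil$ and $n=\lceil\log^4N\rceil$.

\subsection{Forward coupling}

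The next lemma is an analogue, for this model and this coupling, of the
forgetting property that \citet{forgetting} proved under strong mixing.

\begin{lemma}\label{lem:forward}
Let $s+n_1\le T$. On $\G_{s-1}$, all free indices are shared at time $s+n_1$ with
probability at least $c$, given $\F_{s-1}$.
\end{lemma}

\begin{proof}
Let $d_t=\|\zeta_t/\zeta_t(h)-\tilde\zeta_t/\tilde\zeta_t(h)\|_1$. Then
$\|\zeta_t-\tilde\zeta_t\|_1\le2d_t$, and $d_t\le C$ on $\G_{t-1}$. The free pairs
are conditionally independent, and each is unequal with probability at most
$d_t$. A variance bound gives, for bounded $f$,
\[
 \E\big[|(\chi_t-\tilde\chi_t)(f)|\bigm|\F_{t-1}\big]\le2\|f\|_\infty\big(\sqrt{d_t/N}+1/N\big).
\]
On $\G_t$, the formula for $E_t$ in \eqref{eq:recursion} and
Lemma~\ref{lem:cloud} give
\[
 \|E_t-\tilde E_t\|_1\le C\big(\|(\chi_t-\tilde\chi_t)Q\|_1
 +|(\chi_t-\tilde\chi_t)(h)|+N^{-1/3}d_t\big).
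\]
Apply the variance bound to $f=h$ and to $f=Q(\uarg,y)$, and integrate over $y$
using $\int Q^*<\infty$. For any fixed $\kappa>0$ and large $N$, we obtain
\[
 \E[1_{\G_t}\|E_t-\tilde E_t\|_1\mid\F_{t-1}]\le1_{\G_{t-1}}(\kappa d_t+C_\kappa/N).
\]
Let $m_t=\E[1_{\G_{t-1}}d_t\mid\F_{s-1}]$. By \eqref{eq:recursion} and
Lemma~\ref{lem:gauss}(iii),
\[
 m_t\le C\rho^{t-s}+C\sum_{v=s}^{t-1}\rho^{t-1-v}(\kappa m_v+C_\kappa/N),
\]
where $C$ does not depend on $\kappa$. For small enough $\kappa$, induction gives
$m_t\le C(\rho^{(t-s)/2}+1/N)$. At $t=s+n_1$ this is at most $C/N$. By Markov's
inequality, $d_t\le C'/N$ with conditional probability at least $1/2$. In that
case all free pairs agree with probability at least $(1-C'/N)^N\ge c$.
\end{proof}

\subsection{Backward coupling}

Say that the outputs are \emph{merged} at time $t$ if $Z_t=\tilde Z_t$ and this
state is low. By convention, they are merged at $T+1$.

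\begin{lemma}\label{lem:merge}
Condition on the positions, with $\G_T$ holding, and on the backward passes down
to time $t+1$.
\begin{enumerate}[(i)]
\item If the outputs are merged at $t+1$, they are merged at $t$ with probability
at least $1-N^{-\delta}$.
\item If $t>2\ell+n_1+1$, then with probability at least $c$, within the next
$2\ell+n_1+1$ steps, either the outputs are merged at some time or one of them
has $\ell$ consecutive high states.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The unnormalised backward weights agree at the shared indices. By
Lemma~\ref{lem:backward}(i), the other indices have mass at most
$CN^{\epsilon-1/4}$ under either law. So the maximal coupling selects a common
shared index with probability at least $1-CN^{\epsilon-1/4}$. Now use
Lemma~\ref{lem:backward}(ii).

(ii) Unless the second alternative occurs, $Z$ is low at one of the next $\ell$
times. By Lemma~\ref{lem:backward}(ii), it then stays low for $\ell$ more steps
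with probability $1-o(1)$. Unless the second alternative occurs, $\tilde Z$ is low
at one of those steps.

Start from the first time at which both are low. They stay low for $n_1$ more
steps with probability $1-o(1)$. By Lemma~\ref{lem:backward}(iii), the expected
final absolute value of each, on the event that it stays low, is at most
$\rho^{n_1}R+2/(1-\rho)\le3/(1-\rho)$. So with probability at least $1/3$, both
end with absolute value at most $12/(1-\rho)$. At the next step there are at least
$cN$ shared particles in $[-1,1]$, and each has probability at least $c/N$ under
both backward laws. The outputs therefore merge with probability at least $c$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:contraction}}

Let $\mathcal H$ be the event that
\begin{enumerate}[(a)]
\item $\G_T$ holds;
\item any $n$ consecutive times in $[1,T]$ include one at which all free indices
are shared;
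\item any $n$ consecutive times in $[1,T]$ include one at which the outputs are
merged.
\end{enumerate}
Each such window contains at least $c\log^2N$ disjoint blocks of length
$2\ell+n_1+2$. Apply Lemmas~\ref{lem:forward} and~\ref{lem:merge}(ii) to these
blocks, and take a union bound over the windows. This shows that
$\P(\mathcal H^c)$ is at most $CTe^{-c\log^2N}\le C/N$ plus the probability that
an output has $\ell$ consecutive high states.

Suppose that $\mathcal H$ holds and $Z_t\ne\tilde Z_t$. There is a merged time in
$(t,t+n]$. So for some $v\in[t,t+n)$ the outputs are merged at $v+1$ but not at
$v$. By Lemma~\ref{lem:merge}(i),
\[
 \P(\mathcal H,Z_t\ne\tilde Z_t)\le nN^{-\delta}.
\]

This probability is zero if the references agree on $[t-n,t+n]\cap[1,T]$. Indeed,
all free indices are shared at time $1$, so by (b) they are shared at some time in
$[t-n,t]\cap[1,T]$. From then on the two predictive laws coincide, so all indices
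are shared on $[t,t+n]\cap[1,T]$. The two backward laws then coincide from the
merged time in $(t,t+n]$ down to $t$, and $Z_t=\tilde Z_t$.

At most $(2n+1)d_H(x,\tilde x)$ times lie within distance $n$ of a disagreement of
the references. Hence
\[
 \E[d_H(Z,\tilde Z);\mathcal H]\le(2n+1)\,n\,N^{-\delta}d_H(x,\tilde x),
\]
and the logarithmic factors are absorbed by decreasing $\delta$.\qed

\begin{thebibliography}{99}

\bibitem[Andrieu et al.(2010)]{adh}
C.~Andrieu, A.~Doucet and R.~Holenstein (2010). Particle Markov chain Monte Carlo
methods. \emph{J. R. Stat. Soc. Ser. B} 72, 269--342.

\bibitem[Andrieu et al.(2018)]{alv}
C.~Andrieu, A.~Lee and M.~Vihola (2018). Uniform ergodicity of the iterated
conditional SMC and geometric ergodicity of particle Gibbs samplers.
\emph{Bernoulli} 24, 842--872.

\bibitem[Chopin and Singh(2015)]{chopin-singh}
N.~Chopin and S.~S. Singh (2015). On particle Gibbs sampling. \emph{Bernoulli} 21,
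1855--1883.

\bibitem[Corenflos(2026)]{corenflos}
A.~Corenflos (2026). Metropolized backward sampling for conditional sequential
Monte Carlo. arXiv:2610.38753.

\bibitem[Finke and Thiery(2023)]{finke-thiery}
A.~Finke and A.~H. Thiery (2023). Conditional sequential Monte Carlo in high
dimensions. \emph{Ann. Statist.} 51. arXiv:2108.10277.

\bibitem[Jasra and Yu(2020)]{jasra-yu}
A.~Jasra and F.~Yu (2020). Central limit theorems for coupled particle filters.
\emph{Adv. in Appl. Probab.} 52. arXiv:1810.04900.

\bibitem[Karjalainen et al.(2023a)]{klsv}
J.~Karjalainen, A.~Lee, S.~S. Singh and M.~Vihola (2023a). Mixing time of the
conditional backward sampling particle filter. arXiv:2312.17572.

\bibitem[Karjalainen et al.(2023b)]{forgetting}
J.~Karjalainen, A.~Lee, S.~S. Singh and M.~Vihola (2023b). On the forgetting of
particle filters. arXiv:2309.08517.

\bibitem[Lee et al.(2020)]{lsv}
A.~Lee, S.~S. Singh and M.~Vihola (2020). Coupled conditional backward sampling
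particle filter. \emph{Ann. Statist.} 48, 3066--3089.

\bibitem[Lindsten et al.(2015)]{ldm}
F.~Lindsten, R.~Douc and E.~Moulines (2015). Uniform ergodicity of the particle
Gibbs sampler. \emph{Scand. J. Stat.} 42, 775--797.

\bibitem[Lindsten et al.(2014)]{ljs}
F.~Lindsten, M.~I. Jordan and T.~B. Sch\"on (2014). Particle Gibbs with ancestor
sampling. \emph{J. Mach. Learn. Res.} 15, 2145--2184.

\bibitem[Massart(1990)]{massart}
P.~Massart (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz
inequality. \emph{Ann. Probab.} 18, 1269--1283.

\bibitem[Whiteley(2010)]{whiteley-bs}
N.~Whiteley (2010). Discussion of the paper by Andrieu, Doucet and Holenstein.
\emph{J. R. Stat. Soc. Ser. B} 72, 306--307.

\bibitem[Whiteley(2013)]{whiteley-stab}
N.~Whiteley (2013). Stability properties of some particle filters.
\emph{Ann. Appl. Probab.} 23, 2500--2537.

\end{thebibliography}

\end{document}
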